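\documentclass[11pt,a4paper,fleqn]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[margin=2.7cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}[theo]{Proposition}
\newtheorem{lem}[theo]{Lemma}
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{rem}{Remark}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\Hz}{\mathbb H}
\newcommand{\Rz}{\mathbb R}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cE}{\mathcal E}
\newcommand{\cR}{\mathcal R^\ell}
\newcommand{\hl}{\widehat\ell}
\newcommand{\tl}{\widetilde\ell}
\newcommand{\hp}{\widehat{\mathrm p}}
\newcommand{\oM}{\overline M}
\newcommand{\uM}{{\underline M}}
\newcommand{\ind}{\mathbf 1}
\newcommand{\eps}{\varepsilon}

\title{\bf The price of adaptation for linear functionals\\ in functional linear models\\ with Gaussian regressor and irregular errors}
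\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study adaptive estimation of a linear functional of the slope in functional linear regression. For normal errors, \citet{JS12} attain the minimax rate up to a logarithmic factor. We keep their Gaussian regressor and their link condition on its unknown covariance operator. The errors are now independent of the regressor, with a density that behaves like $t^{\alpha-1}$, $0<\alpha<2$, at an endpoint and has no stronger singularity. Uniform and exponential errors are examples. For Sobolev smoothness $p$ and degree of ill-posedness $a$ with $2\alpha(p+a)^2>1$, the logarithm disappears. An estimator that uses no knowledge of $p$, $a$, $\alpha$ or the error law attains the minimax risk up to a constant, in particular for point-wise estimation. For any two nested ellipsoids whose critical dimensions lie between $(\log n)^2$ and $n/500$, we determine the price of adaptation up to constants. Each ellipsoid has its own effective noise level, and Lepski's logarithm multiplies only the level of the smaller ellipsoid. An example shows that the full logarithm returns, along a subsequence of sample sizes, when arbitrary monotone weights are allowed.
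\end{abstract}

{\footnotesize
\noindent\emph{Keywords:} Adaptation, Linear functional, Irregular errors, Constrained risk inequality, Lepski's method, Point-wise estimation, Local average estimation.

\noindent\emph{AMS subject classifications:} Primary 62G05; secondary 62J05, 62G20, 62C20.}

\section{Introduction}

In functional linear regression a real response $Y$ is explained by a centered random element $X$ of a separable Hilbert space $(\Hz,\langle\cdot,\cdot\rangle)$ through
\begin{equation}\label{model}
Y=\langle\phi,X\rangle+\eps .
\end{equation}
Both the slope $\phi$ and the covariance operator $\Gamma$ of $X$ are unknown. From $n$ independent copies of $(Y,X)$ we wish to estimate $\ell(\phi)$ for a given linear functional $\ell$, such as a point value or a local average. This paper asks what it costs not to know the smoothness of $\phi$ when the error density has a sharp endpoint.

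In Gaussian models the cost is well understood. Adaptive point-wise estimation over the usual smoothness scales requires multiplying the noise level $1/n$ by $\log n$ \citep{Lep90,BL96}. \citet{CL05} give a general theory, including shape-constrained classes for which nothing is lost. In model \eqref{model}, linear functionals were studied by \citet{CH06} and \citet{JS13}. The latter let $\phi$ range over an ellipsoid $\cF_\beta^r$ and $\Gamma$ over a class $\cG_\gamma^d$, both recalled in Section~\ref{sec:meth}, and judge an estimator $\tl$ by
\[
\cR[\tl;\beta]:=\sup_{\phi\in\cF_\beta^r}\ \sup_{\Gamma\in\cG_\gamma^d}\E|\tl-\ell(\phi)|^2 .
\]
For polynomial weights $\beta$ and $\gamma$, their minimax rate is $R_\beta(1/n)$ with an explicit function $R_\beta$. The data-driven estimator of \citet{JS12} has risk of order at most $R_\beta((1+\log n)/n)$ for normal errors, under restrictions on the dimension. Its authors note that this upper bound does not depend essentially on normality, and they regard the logarithm as the customary price for adaptation.

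Our aim is to find out how far this bound can be improved for errors such as uniform or exponential ones. Let $X$ be Gaussian and independent of $\eps$. Let the density of $\eps$ behave like $t^{\alpha-1}$, $0<\alpha<2$, at an endpoint, in the sense of Assumption~\ref{ass:err}. We consider ellipsoids whose two critical dimensions, defined in \eqref{dims}, lie between $(\log n)^2$ and $n/500$. Their minimax rate turns out to be $R_\beta(x_n)$, with an effective noise level $x_n\ll 1/n$ that depends on the ellipsoid.

Now let an estimator be rate optimal over a smaller ellipsoid with noise level $x_n'$. We prove that its best possible risk over the larger ellipsoid is of order
\begin{equation}\label{price}
R_\beta\bigl(\max\{x_n,\ \Lambda_nx_n'\}\bigr),\qquad \Lambda_n=1+\log(\text{ratio of the two minimax rates}).
\end{equation}
The logarithm is thus charged at the noise level of the \emph{smaller} class. In Gaussian models both levels equal $1/n$, so the distinction cannot be seen. Here the levels of two Sobolev classes differ by a power of $n$, and the logarithm is absorbed. We construct a single estimator that is minimax up to a constant for all polynomial weights with $2\alpha(p+a)^2>1$, where $p$ is the smoothness and $a$ the degree of ill-posedness. It uses neither these parameters nor the error law. On the other hand, an example shows that the logarithm cannot be removed for all monotone weights at once.

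The mechanism is as follows. The error of a pilot estimator of $\phi$ adds a Gaussian variable to each residual, which blurs the endpoint. A smoother slope is estimated more accurately and causes less blur. A high-dimensional estimator built on the residuals is therefore less noisy on the smoother class, which is where Lepski's method has to avoid false alarms.

The closest earlier work concerns other models. For nonparametric regression with one-sided errors, \citet{JMR14} show that point-wise adaptation does cost a logarithm. For integrals of a boundary function of smoothness $q$ and $\alpha=1$, the squared-error rate $n^{-(2q+1)/(q+1)}$ goes back to \citet{KT93}, \citet{Gay97} and \citet{RS17}. It coincides with our $x_n$ for $q=p+a$. The adaptive estimator of Rei\ss\ and Selk loses a logarithmic factor, and they consider some such loss likely to be necessary in their model. In finite-dimensional linear regression, \citet{YN24} treat uniform errors, and \citet{CS26} determine the Euclidean risk up to logarithms for unknown symmetric log-concave errors. We know of no earlier version of \eqref{price} or of the resulting loss-free adaptation in model \eqref{model}.

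Section~\ref{sec:meth} describes the estimator and the classes. Section~\ref{sec:risk} states the risk bounds and derives them from two propositions, which are proved in the Appendix. Section~\ref{sec:ex} treats point values and local averages.

\section{Methodology and review}\label{sec:meth}

Throughout, $X$ is a centered Gaussian element of $\Hz$ with strictly positive covariance operator $\Gamma$. The error $\eps$ is independent of $X$ and has density $f$. It need not be centered, and no moments are required.

\begin{assumption}\label{ass:err}
There are $\alpha\in(0,2)$, $L\geq1$ and $e_0\in\Rz$ with the following properties.
\begin{itemize}
\item[(i)] $f=0$ on $(-\infty,e_0)$. Moreover, $f(e_0+t)\leq Lt^{\alpha-1}$ for $t>0$, and $f(e_0+t)\geq t^{\alpha-1}/L$ for $0<t\leq1/L$.
\item[(ii)] For every $u\in(0,1/2]$ there is a probability density $f_u\leq f/(1-u)$ such that
\[
\int|f_u^{1/j}(y+t)-f_u^{1/j}(y)|^j\,dy\leq L|t|^ju^{1-j/\alpha},\qquad t\in\Rz,\quad j\in\{2,4\}.
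\]
\end{itemize}
\end{assumption}

\begin{rem}
The upper bounds use only (i). The lower bounds use only (ii), which excludes singularities stronger than the one in (i). Up to location and scale, the assumption covers the uniform and exponential laws, with $\alpha=1$, and the Gamma and Weibull laws of shape $\alpha<2$.

To check (ii) for these laws, let $\delta=cu^{1/\alpha}$ with $c$ small. Let $g$ be piecewise linear on the support, zero within distance $\delta$ of its finite endpoints and one beyond distance $2\delta$. Then $\int g^4f\geq1-u$, and $f_u:=g^4f/\int g^4f$ satisfies
\[
\int|(f_u^{1/j})'|^j\leq C\Bigl(\delta^{\alpha-j}+\int_{\{g>0\}}|f'/f|^jf\Bigr)\leq C\delta^{\alpha-j}.
\]
Jensen's inequality now gives (ii).\hfill$\square$
\end{rem}

\subsection{Adaptive estimation procedure}

Fix an orthonormal basis $\{\psi_j\}$ of $\Hz$ and let $\Hz_m$ be the span of its first $m$ elements. Write $[h]_j=\langle h,\psi_j\rangle$ and $[\ell]_j=\ell(\psi_j)$. The vectors of the first $M$ coefficients are $[h]_\uM$ and $[\ell]_\uM$, and $[\Gamma]_\uM=\E[X]_\uM[X]_\uM^t$. For $n$ large, take disjoint subsamples $I_1,\dots,I_4$ of size $N:=\lfloor n/4\rfloor$, and put $\oM:=\lfloor n/500\rfloor$.

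\paragraph{The estimator for a given dimension.}
We define $\hl_M$, $1\leq M\leq\oM$, in three steps.

\emph{Pilots.} For $m\leq\oM$ and $h\in\Hz_m$, let $T_m(h)$ be the mean of the $100m$ smallest residuals $Y_i-\langle h,X_i\rangle$, $i\in I_1$. This function is concave and piecewise affine. Let $\widetilde\phi_m$ be its maximizer of least norm, or zero if there is no maximizer.

\emph{Window.} For integers $k$ with $(\log n)^2\leq k\leq N/\log n$, let $t^-_{m,k}$ and $t^+_{m,k}$ be the $k$-th and $2k$-th smallest of the residuals $Y_i-\langle\widetilde\phi_m,X_i\rangle$, $i\in I_2$. Select the pair $(m,k)$ with $m\leq M$ that minimizes
\begin{equation}\label{crit}
(t^+_{m,k}-t^-_{m,k})^2/k,
\end{equation}
breaking ties in a fixed order. For this pair write $\widetilde\phi$, $t^-$, $t^+$, $w:=t^+-t^-$ and $u:=k/N$.

\emph{Correction.} Let $\chi(y):=\min\{\max(y,t^-),t^+\}-t^+$ and $U_i:=Y_i-\langle\widetilde\phi,X_i\rangle$. Put
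\begin{gather*}
\widehat g:=\frac1N\sum_{i\in I_3}\chi(U_i)[X_i]_\uM,\qquad
[\widehat\Gamma]_\uM:=\frac1N\sum_{i\in I_4}[X_i]_\uM[X_i]_\uM^t,\\
\widehat\lambda:=\max\Bigl\{\frac u2,\ \frac1N\sum_{i\in I_3}\ind\{t^-<U_i\leq t^+\}\Bigr\}.
\end{gather*}
The matrix $[\widehat\Gamma]_\uM$ is almost surely invertible, and we set
\begin{equation}\label{est}
\hl_M:=\ell(\widetilde\phi)+\frac{N-M+1}{N\widehat\lambda}\,[\ell]_\uM^t[\widehat\Gamma]_\uM^{-1}\widehat g .
\end{equation}

The pilot is a relative of the linear programming estimator of \citet{Smi94}. Correcting a pilot on a fresh subsample is familiar from boundary estimation \citep{KT93,Gay97}. The correction rests on the observation of \citet{Bri83} that, with Gaussian regressors, a transformation of the response changes the regression coefficients only by a scalar factor.

\paragraph{The data-driven choice of the dimension.}
Take the values $u$ and $w$ selected for $M=\oM$. Put $\widehat\alpha:=\log u/\log w$ if $0<w\leq\sqrt u$, and $\widehat\alpha:=2$ otherwise. With $\widehat V_M:=[\ell]_\uM^t[\widehat\Gamma]_\uM^{-1}[\ell]_\uM$, define the penalty
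\begin{equation}\label{pen}
\hp_M:=\widehat V_M\,n^{-\xi(\widehat\alpha,\,\log M/\log n)},\qquad
\xi(\alpha,\nu):=\frac{1-\nu+\sqrt{(1-\nu)^2+2\alpha\nu}}{\alpha}.
\end{equation}
As we shall see, $n^{-\xi(\alpha,\nu)}$ is the noise level of the Sobolev class whose optimal dimension is $n^\nu$. The penalty contains neither a logarithmic factor nor a constant to be calibrated.

Let $\mathcal M$ be the set of powers of two not exceeding $\oM$. Following \citet{GL11} and \citet{JS12}, and taking a positive part in the contrast, we select
\[
\widehat M:=\mathop{\rm arg\,min}_{M\in\mathcal M}\{\kappa_M+\hp_M\},\qquad
\kappa_M:=\max_{K\in\mathcal M,\,K\geq M}\bigl(|\hl_K-\hl_M|^2-\hp_K\bigr)_+ .
\]
The adaptive estimator $\hl$ is $\hl_{\widehat M}$ truncated to $[-n,n]$. It depends only on the data, the basis and $\ell$.

\subsection{Review of the minimax framework}

\paragraph{Assumptions and notations.}
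For a positive sequence $v$ let $\|h\|_v^2:=\sum_jv_j[h]_j^2$. The classes of \citet{JS12} are, for $r>0$ and $d\geq1$,
\begin{gather*}
\cF_\beta^r:=\{h\in\Hz:\|h\|_\beta^2\leq r\},\\
\cG_\gamma^d:=\{\Gamma:\ d^{-1}\|h\|_{\gamma^2}\leq\|\Gamma h\|\leq d\|h\|_{\gamma^2}\text{ for all }h\in\Hz\},
\end{gather*}
where $\Gamma$ ranges over strictly positive nuclear operators.

\begin{assumption}\label{ass:w}
The sequence $\beta$ is non-decreasing, $\gamma$ is positive, non-increasing and summable, and $\beta_1=\gamma_1=[\ell]_1=1$. Moreover, $\sum_j[\ell]_j^2/\beta_j<\infty$, and $\ell(h)=\sum_j[\ell]_j[h]_j$ on $\cF_\beta^r$.
\end{assumption}

Put $\omega_j:=\gamma_j/\beta_j$ and define
\begin{gather}
m_n:=\min\{m\geq1:\omega_{m+1}\leq(m/n)^{2/\alpha}\},\qquad M_\beta(x):=\#\{j:\omega_j>x\},\label{dims}\\
x_n:=\frac1{m_n}\Bigl(\frac{m_n}n\Bigr)^{2/\alpha},\qquad
R_\beta(x):=\sum_{j\geq1}[\ell]_j^2\min\Bigl(\frac x{\gamma_j},\frac1{\beta_j}\Bigr),\qquad \rho_n:=R_\beta(x_n).\notag
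\end{gather}
The critical dimensions are $m_n$, which suits the pilot, and $M_\beta(x_n)$, which suits the correction. We call $\beta$ \emph{admissible at $n$} if
\[
m_n\geq(\log n)^2\quad\text{and}\quad M_\beta(x_n)\leq n/500 .
\]

Unless stated otherwise, the positive constants $c$, $C$ and $n_0$ depend only on $\alpha$, $L$, $r$, $d$ and on upper bounds for $\sum_j\gamma_j$ and $\sum_j[\ell]_j^2/\beta_j$. Their values may change from line to line. The inequality $\omega_m\leq C/m$ and the definition of $m_n$ give
\begin{equation}\label{basic}
m_n\leq\min\{n,Cn^{2/(2+\alpha)}\},\qquad n^{-2/\alpha}\leq\rho_n\leq C,\qquad
\omega_{m_n}>2^{-2/\alpha}m_nx_n\ \text{ if }m_n\geq2 .
\end{equation}
The function $R_\beta$ is non-decreasing, and $R_\beta(Kx)\leq KR_\beta(x)$ for $K\geq1$.

\paragraph{Illustration.}
The polynomial case of \citet{JS12} is
\begin{itemize}
\item[\textit{(pp)}] $\beta_j=j^{2p}$ and $\gamma_j=j^{-2a}$ with $p>0$ and $a>1/2$.
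\end{itemize}
In this case $R_\beta(x)$ has the order of their rate function $\mathcal R_*^\ell[x;\cF_\beta^r,\cG_\gamma^d]$. With $q:=p+a$ we have
\begin{equation}\label{pp}
m_n\asymp n^{1/(1+\alpha q)},\quad x_n\asymp n^{-\xi_*},\quad M_\beta(x_n)\asymp n^{\nu_*},\qquad
\xi_*:=\frac{2q+1}{\alpha q+1},\quad\nu_*:=\frac{\xi_*}{2q}.
\end{equation}
The exponent $\xi_*$ exceeds one and is strictly increasing in $q$. The inequality $\nu_*<1$ is equivalent to $2\alpha q^2>1$, and it makes $\beta$ admissible for all large $n$.

\section{Upper and lower risk bounds for adaptive estimation}\label{sec:risk}

The first theorem shows that adaptation over the Sobolev scale is free. The second gives the price for a general pair of ellipsoids.

\begin{theo}\label{t1}
Let Assumptions \ref{ass:err} and \ref{ass:w} hold, and consider case (pp) with $2\alpha(p+a)^2>1$. Then the data-driven estimator $\hl$ satisfies
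\[
c\,\rho_n\leq\inf_{\tl}\cR[\tl;\beta]\leq\cR[\hl;\beta]\leq C\rho_n,\qquad n\geq n_0 .
\]
The infimum extends over all estimators, including those that know $f$ and the classes. The constants may also depend on $p$ and $a$.
\end{theo}

Quantities attached to a second weight sequence $\beta'$ carry a prime. If $\beta\leq\beta'$, then $\cF_{\beta'}^r\subset\cF_\beta^r$, $m_n'\leq m_n$, $x_n'\leq x_n$ and $\rho_n'\leq\rho_n$.

\begin{theo}\label{t2}
Let Assumption \ref{ass:err} hold. Let $\beta\leq\beta'$ both satisfy Assumption \ref{ass:w} and be admissible at $n\geq n_0$. Then the two minimax risks are within constant factors of $\rho_n$ and $\rho_n'$. Put
\[
\Lambda_n:=1+\log(\rho_n/\rho_n'),\qquad y_n:=\max\{x_n,\Lambda_nx_n'\}.
\]
\begin{itemize}
\item[(a)] If $\cR[\tl;\beta']\leq K\rho_n'$ with $K\geq1$, then $\cR[\tl;\beta]\geq cK^{-1}R_\beta(y_n)$.
\item[(b)] There is an estimator $\tl$, depending on the classes and on $\alpha$ and $L$, such that $\cR[\tl;\beta']\leq C\rho_n'$ and $\cR[\tl;\beta]\leq CR_\beta(y_n)$.
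\end{itemize}
\end{theo}

\begin{rem}
For a pair that is admissible for all large $n$, both minimax rates can thus be attained simultaneously if and only if $R_\beta(\Lambda_nx_n')=O(\rho_n)$. Setting $\alpha=2$ formally gives $x_n=x_n'=1/n$, and $y_n$ becomes the familiar $\Lambda_n/n$.\hfill$\square$
\end{rem}

Let $\phi_M\in\Hz_M$ be the Galerkin solution, given by $[\Gamma]_\uM[\phi_M]_\uM=[\Gamma\phi]_\uM$. Write
\[
D_M:=\hl_M-\ell(\phi_M),\qquad V_M:=[\ell]_\uM^t[\Gamma]_\uM^{-1}[\ell]_\uM,\qquad \mathrm b_M:=\sup_{K\geq M}|\ell(\phi_K-\phi)| .
\]
We start with a deterministic inequality, a variant of Lemma 3.2 in \citet{JS12}.

\begin{lem}\label{l:or}
For every $M\in\mathcal M$,
\[
|\hl_{\widehat M}-\ell(\phi)|^2\leq6\hp_M+75\,\mathrm b_M^2+21D_M^2+6\sum_{K\in\mathcal M,\,K\geq M}(3D_K^2-\hp_K)_+ .
\]
\end{lem}

\begin{proof}
Both $\kappa_{\widehat M}$ and $\hp_{\widehat M}$ are at most $\kappa_M+\hp_M$. The quantity $|\hl_{\widehat M}-\hl_M|^2$ is bounded by $\kappa_{\widehat M}+\hp_M$ if $\widehat M\leq M$, and by $\kappa_M+\hp_{\widehat M}$ otherwise. Hence
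\[
|\hl_{\widehat M}-\ell(\phi)|^2\leq3(2\kappa_M+2\hp_M+D_M^2+\mathrm b_M^2).
\]
It remains to insert $\kappa_M\leq12\,\mathrm b_M^2+3D_M^2+\sum_{K\geq M}(3D_K^2-\hp_K)_+$.
\end{proof}

The next two propositions are proved in the Appendix. In the first, the essential point is that the noise level $x_n$ is that of the class containing $\phi$, whatever the dimension $M$.

\begin{prop}\label{p:up}
Let Assumptions \ref{ass:err}(i) and \ref{ass:w} hold, let $n\geq n_0$ and $m_n\geq(\log n)^2$. For all $\phi\in\cF_\beta^r$ and $\Gamma\in\cG_\gamma^d$ there is an event $\cE$ with $P(\cE^c)\leq e^{-c(\log n)^2}$ such that
\begin{equation}\label{mom}
\E\bigl(|D_M|^j\ind_\cE\bigr)\leq(Cj\,x_nV_M)^{j/2},\qquad m_n\leq M\leq\oM,\quad2\leq j\leq(\log n)^2 .
\end{equation}
On $\cE$ we have $|\widehat\alpha-\alpha|\leq C/\log n$, and $V_M/2\leq\widehat V_M\leq2V_M$ for all $M\leq\oM$.
\end{prop}

The second is a constrained risk inequality in the spirit of \citet{BL96}.

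\begin{prop}\label{p:low}
Let Assumption \ref{ass:err}(ii) hold, let $\beta\leq\beta'$ satisfy Assumption \ref{ass:w}, and suppose $m_n'\geq20$. For every estimator $\tl$ and every $1\leq\Lambda\leq\sqrt{m_n'}$,
\[
\cR[\tl;\beta]+e^\Lambda\,\cR[\tl;\beta']\geq c\,R_\beta(\Lambda x_n').
\]
This holds even if $f$ is known and $\Gamma$ is known to satisfy $\Gamma\psi_j=\gamma_j\psi_j$ for all $j$.
\end{prop}

For $n\geq n_0$ we have $|\ell(\phi)|\leq n$ on $\cF_\beta^r$. Truncation to $[-n,n]$ then never increases the error. After truncation, $\cE^c$ contributes at most $4n^2P(\cE^c)\leq n^{-2/\alpha}$ to the risk, which is negligible by \eqref{basic}. In the upper bounds it therefore suffices to control the untruncated estimators on $\cE$.

\begin{proof}[Proof of Theorem \ref{t1}]
The lower bound is Proposition~\ref{p:low} with $\beta'=\beta$ and $\Lambda=1$.

For the upper bound put $x:=n^{-\xi_*}\asymp x_n$, and let $M^\circ$ be the least power of two with $M^\circ\geq n^{\nu_*}$. Since $1/(1+\alpha q)<\nu_*<1$, we have $m_n\leq M^\circ\leq\oM$ for large $n$. Also $M^\circ\geq M_\beta(x)$, so Lemma~\ref{l:bias} gives
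\begin{equation}\label{t1a}
\mathrm b_{M^\circ}^2\leq C\rho_n,\qquad xV_K\leq C(K/M^\circ)^{2q}\rho_n\quad\text{for }K\geq M^\circ .
\end{equation}

The number $\xi=\xi(\alpha,\nu)$ is the positive root of $\alpha\xi^2/2-(1-\nu)\xi-\nu=0$. Substitution shows that $\xi(\alpha,\nu_*)=\xi_*$. The polynomial is negative at $1$ because $\alpha<2$, so $\xi>1$. Implicit differentiation gives
\[
\partial_\nu\xi=\frac{1-\xi}{\sqrt{(1-\nu)^2+2\alpha\nu}} .
\]
Hence $-C\leq\partial_\nu\xi\leq-\eta$ on $[0,1]$ for some $\eta=\eta(\alpha)>0$. The function $\xi$ is Lipschitz on $[\alpha/2,2]\times[0,1]$. On $\cE$, replacing $\widehat\alpha$ by $\alpha$ and $\widehat V_K$ by $V_K$ in \eqref{pen} therefore changes the penalty by a bounded factor. Consequently, on $\cE$,
\begin{equation}\label{t1b}
\hp_{M^\circ}\leq CxV_{M^\circ},\qquad\hp_K\geq c\,xV_K(K/M^\circ)^\eta\quad\text{for }K\in\mathcal M,\ K\geq M^\circ .
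\end{equation}

Fix an integer $i$ with $\eta i\geq2q+1$. We use $(y-z)_+\leq y^{i+1}/z^i$ for $y\geq0$ and $z>0$. Together with \eqref{mom}, \eqref{t1a} and \eqref{t1b}, it gives
\[
\E\bigl[(3D_K^2-\hp_K)_+\ind_\cE\bigr]\leq CxV_K(K/M^\circ)^{-\eta i}\leq C\rho_nM^\circ/K .
\]
The sum over dyadic $K\geq M^\circ$ is at most $C\rho_n$. The other three terms of Lemma~\ref{l:or} with $M=M^\circ$ obey the same bound in expectation on $\cE$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t2}]
By \eqref{basic}, $1\leq\Lambda_n\leq C\log n$. Hence $y_n\leq\Lambda_nx_n<\omega_{m_n}$ for $n\geq n_0$, and
\[
m_n\leq M_\beta(y_n)\leq M_\beta(x_n)\leq\oM .
\]
Let $y\in\{x_n,y_n\}$ and $M=M_\beta(y)$. Lemma~\ref{l:bias} and \eqref{mom} give, on $\cF_\beta^r$,
\begin{equation}\label{t2a}
\E\bigl(|\hl_M-\ell(\phi)|^2\ind_\cE\bigr)\leq CR_\beta(y).
\end{equation}
The choice $y=x_n$, together with Proposition~\ref{p:low} for $\beta'=\beta$ and $\Lambda=1$, identifies the minimax risk for $\beta$. The same argument applies to $\beta'$.

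(a) Apply Proposition~\ref{p:low} with $\Lambda=\min(\Lambda_n,\log n)\geq c\Lambda_n$. Since $e^{\Lambda_n}\rho_n'=e\rho_n$, we obtain
\[
\cR[\tl;\beta]+eK\rho_n\geq cR_\beta(\Lambda_nx_n').
\]
We also know that $\rho_n=R_\beta(x_n)\leq C\cR[\tl;\beta]$. The two inequalities imply (a).

(b) Put $R:=R_\beta(y_n)$, $M:=M_\beta(y_n)$ and $M':=M_{\beta'}(x_n')$. Let $J$ be the closed interval with center $\hl_M$ and half-length $((1+d)\sqrt r+A)\sqrt R$, where $A$ is chosen below. Let $\tl$ be the point of $J$ nearest to $\hl_{M'}$, followed by truncation. Then \eqref{t2a} gives $\cR[\tl;\beta]\leq CR$.

Now let $\phi\in\cF_{\beta'}^r$. The projection onto $J$ is a contraction, so Lemma~\ref{l:bias} yields
\[
|\tl-\ell(\phi)|\leq|\hl_{M'}-\ell(\phi)|+(|D_M|-A\sqrt R)_+ .
\]
Use the event $\cE$ and the bound \eqref{mom} belonging to $\beta'$. On $\cE$ the first term has second moment at most $C\rho_n'$. For the second, note that $M\geq m_n'$ and $x_n'V_M\leq dR/\Lambda_n$. Taking $j=4\Lambda_n$ and $A$ large enough, we get
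\[
\E\bigl[(|D_M|-A\sqrt R)_+^2\ind_\cE\bigr]\leq A^2R\Bigl(\frac{Cj}{A^2\Lambda_n}\Bigr)^{j/2}\leq A^2Re^{-2\Lambda_n}.
\]
Since $R\leq\Lambda_n\rho_n$, this is at most $A^2\rho_n'$.
\end{proof}

\paragraph{Illustration continued.}
Consider (pp) with $2\alpha q^2>1$ and $[\ell]_j^2\asymp j^{-2s}$, where $s>1/2-p$. By Theorem~\ref{t1}, the minimax rate and the rate of $\hl$ are both
\begin{equation}\label{rates}
\rho_n\asymp\begin{cases}
n^{-\xi_*(2p+2s-1)/(2p+2a)},&s-a<1/2,\\
n^{-\xi_*}\log n,&s-a=1/2,\\
n^{-\xi_*},&s-a>1/2.
\end{cases}
\end{equation}
The bound of \citet{JS12} is formulated for general monotone weights. Theorem~\ref{t1} cannot be extended that far.

\begin{prop}\label{p:ex}
In this illustration let $s-a<1/2$. There are weights $\beta'\geq\beta$ satisfying Assumption \ref{ass:w} and sample sizes $n_1<n_2<\dots$ with the following property. Every sequence of estimators that is rate optimal over $\cF_{\beta'}^r$ satisfies, for some $c>0$ and all large $i$,
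\[
\cR[\tl;\beta]\geq c\,(\log n)^{(2p+2s-1)/(2p+2a)}\rho_n\qquad\text{at }n=n_i .
\]
\end{prop}

\begin{proof}
Write $\mu_0:=1$ and $\mu_i:=m_{n_i}$, and start with $\mu_1>1$. By dominated convergence we can choose $n_{i+1}$ so large that $\mu_{i+1}>\mu_i$ and
\[
\sum_j\frac{[\ell]_j^2}{\max(\beta_j,\beta_{\mu_{i+1}})}\leq x_{n_i}.
\]
In particular $1/\beta_{\mu_{i+1}}\leq x_{n_i}$. Put $\beta_1':=1$, and $\beta_j':=\beta_{\mu_i}$ for $\mu_{i-1}<j\leq\mu_i$.

Let $n=n_i$. Since $\omega'_{m_n}=\omega_{m_n}$, we have $m_n'=m_n$ and $x_n'=x_n$. Moreover $M_{\beta'}(x_n)\leq m_n$, so $\beta'$ is admissible at $n$ for large $i$. By construction $\rho_n'\leq Cx_nm_n^{2a-2s+1}$, whereas $\rho_n\geq cx_nM_\beta(x_n)^{2a-2s+1}$. By \eqref{pp}, $M_\beta(x_n)/m_n$ grows like a positive power of $n$. Thus $\Lambda_n\asymp\log n$, and Theorem~\ref{t2}(a) gives the claim.
\end{proof}

\begin{rem}
We prove no matching upper bound when $2\alpha(p+a)^2\leq1$, where the correction would need a dimension of order at least $n$, or when $m_n<(\log n)^2$. Proposition~\ref{p:low} still applies in these cases once $m_n\geq20$. Normality of the regressor is used in an essential way, and the boundary case $\alpha=2$ is not treated.\hfill$\square$
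\end{rem}

\section{Examples: point values and local averages}\label{sec:ex}

Let $\Hz=L^2[0,1]$ with the basis $\psi_1\equiv1$, $\psi_{2j}(t)=\sqrt2\cos(2\pi jt)$ and $\psi_{2j+1}(t)=\sqrt2\sin(2\pi jt)$. Consider (pp) with uniform or exponential errors. Then $\alpha=1$ and $\xi_*=(2q+1)/(q+1)$, and Theorem~\ref{t1} requires $q=p+a>1/\sqrt2$.

\paragraph{Point-wise estimation.}
Let $\ell(h)=h(t_0)$ and $p>1/2$, so that the condition on $q$ holds automatically. Since $[\ell]_{2j}^2+[\ell]_{2j+1}^2=2$, the rate is \eqref{rates} with $s=0$:
\[
\cR[\hl;\beta]\asymp\inf_{\tl}\cR[\tl;\beta]\asymp n^{-\frac{(2p-1)(2q+1)}{2q(q+1)}} .
\]
For $p=a=1$ this is $n^{-5/12}$. The adaptive rate of \citet{JS12} for normal errors is $(n^{-1}\log n)^{1/4}$.

\paragraph{Local average estimation.}
Let $\ell(h)=b^{-1}\int_0^bh(t)\,dt$ with $0<b<1$. Then
\[
[\ell]_{2j}^2+[\ell]_{2j+1}^2=2\sin^2(\pi jb)/(\pi jb)^2 .
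\]
Because $\sin^2(\pi jb)+\sin^2(\pi(j+1)b)\geq\sin^2(\pi b)/2$, the rate is \eqref{rates} with $s=1$:
\[
\cR[\hl;\beta]\asymp\inf_{\tl}\cR[\tl;\beta]\asymp n^{-\frac{(2p+1)(2q+1)}{2q(q+1)}} .
\]
For $p=a=1$ this is $n^{-5/4}$, against $(n^{-1}\log n)^{3/4}$ for normal errors.

For $b=1$ the functional is a single Fourier coefficient. Its minimax rate $n^{-(2q+1)/(q+1)}$ still depends on the smoothness, and $\hl$ attains it.

\appendix
\section*{Appendix}

\section{Notations}

Let $\|h\|_\Gamma^2:=\langle\Gamma h,h\rangle$. The Galerkin solution $\phi_M$ is the orthogonal projection of $\phi$ onto $\Hz_M$ for this norm. The square root is operator monotone, so $\Gamma\in\cG_\gamma^d$ implies
\begin{equation}\label{heinz}
d^{-1}\|h\|_\gamma^2\leq\|h\|_\Gamma^2\leq d\|h\|_\gamma^2 .
\end{equation}
We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_{L^j}$ for moment norms. Let $Z_0$ be standard normal and independent of $\eps$. Let $F_\tau$ be the distribution function of $\eps+\tau Z_0$, and $F:=F_0$.

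The estimators do not change when a constant is added to all responses. In the upper bounds we therefore take $e_0=0$. Assumption~\ref{ass:err}(i) then gives
\begin{equation}\label{F}
F(y)\leq Cy_+^\alpha\quad(y\in\Rz),\qquad F_\tau(y)\geq F(y)/2\geq cy^\alpha\quad(0\leq y\leq1/L,\ \tau\geq0).
\end{equation}

We use two standard facts.
\begin{itemize}
\item[(B)] Let $\xi_1,\dots,\xi_N$ be i.i.d.\ with $\E|\xi_1|^i\leq uC_0^i\,i!$ for all integers $i\geq2$. Then
\[
\Bigl\|N^{-1}\sum_l(\xi_l-\E\xi_l)\Bigr\|_{L^j}\leq C(C_0)\sqrt{ju/N},\qquad2\leq j\leq Nu .
\]
This follows by integrating Bernstein's inequality \citep[Chapter 2]{BLM13}.
\item[(W)] Let $W=\sum_{i\leq N}Z_iZ_i^t$ with independent standard normal vectors $Z_i\in\Rz^M$ and $N>M+1$. Then $\E W^{-1}=I/(N-M-1)$, and $1/(z^tW^{-1}z)$ is $\chi^2_{N-M+1}$ distributed for every unit vector $z$ \citep[Chapter 3]{Mui82}. If $M\leq N/100$, all eigenvalues of $W/N$ lie in $[1/2,2]$ with probability at least $1-2e^{-N/200}$ \citep[Theorem II.13]{DS01}.
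\end{itemize}

\section{Preliminary results}

\begin{lem}\label{l:bias}
Let $\phi\in\cF_\beta^r$, $\Gamma\in\cG_\gamma^d$, $x>0$ and $M\geq1$. Then
\[
\|\phi-\phi_M\|_\Gamma^2\leq dr\,\omega_{M+1},\qquad\min(x,\omega_M)V_M\leq dR_\beta(x).
\]
If $M\geq M_\beta(x)$, then $\mathrm b_M\leq(1+d)\sqrt{rR_\beta(x)}$.
\end{lem}

\begin{proof}
Let $h:=\sum_{j>M}[\phi]_j\psi_j$. By \eqref{heinz}, $\|\phi-\phi_M\|_\Gamma^2\leq\|h\|_\Gamma^2\leq dr\omega_{M+1}$ and $V_M\leq d\sum_{j\leq M}[\ell]_j^2/\gamma_j$. The second claim follows from $R_\beta(x)=\sum_j[\ell]_j^2\gamma_j^{-1}\min(x,\omega_j)$.

Next, $\phi-\phi_M=h-h_M$, where $h_M$ is the $\Gamma$-projection of $h$ onto $\Hz_M$. If $M\geq M_\beta(x)$, then $\omega_{M+1}\leq\min(x,\omega_M)$. The Cauchy--Schwarz inequality gives
\[
|\ell(h)|^2\leq r\sum_{j>M}[\ell]_j^2/\beta_j\leq rR_\beta(x),\qquad|\ell(h_M)|^2\leq V_M\|h\|_\Gamma^2\leq d^2rR_\beta(x).
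\]
The same bounds hold for every $K\geq M$.
\end{proof}

\begin{lem}\label{l:win}
Under Assumption \ref{ass:err}(i) there is $u_0>0$ with the following property. Let $\tau\geq0$, $0<u\leq u_0$ and $\bar u:=\max(u,\tau^\alpha)$. Suppose that
\begin{equation}\label{win}
0.9u\leq F_\tau(t^-)\leq1.1u,\qquad1.8u\leq F_\tau(t^+)\leq2.2u,
\end{equation}
and put $w:=t^+-t^-$. Then $t^+\leq Cu^{1/\alpha}$, and
\begin{align}
w^2/u&\geq c\,\bar u^{2/\alpha-1}(\bar u/u)^{1/2},\label{winl}\\
w^2/u&\leq Cu^{2/\alpha-1}\qquad\text{if }u\geq\tau^\alpha.\label{winu}
\end{align}
\end{lem}

\begin{proof}
Put $\delta:=u^{1/\alpha}$. By \eqref{F}, $F_\tau(A\delta)>2.2u$ for a large constant $A$, provided $u_0$ is small. Hence $t^+\leq A\delta$. Note also that $F_\tau(t^+)-F_\tau(t^-)\geq0.7u$.

Suppose first that $\tau\leq\delta$. Then $F_\tau(-A'\delta)\leq Cu\,\E(Z_0-A')_+^\alpha<0.9u$ for a large constant $A'$. Thus $t^-\geq-A'\delta$, which proves \eqref{winu}. The upper bound on $f$ gives
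\[
0.7u\leq\E[F(t^+-\tau Z_0)-F(t^--\tau Z_0)]\leq
\begin{cases}Cw^\alpha,&\alpha\leq1,\\ Lw\,\E(t^+-\tau Z_0)_+^{\alpha-1}\leq Cw\delta^{\alpha-1},&\alpha>1.\end{cases}
\]
In both cases $w\geq c\delta$, which is \eqref{winl}.

Now suppose that $\tau>\delta$. For $y\leq t^+\leq A\tau$, H\"older's inequality and \eqref{F} give
\begin{align*}
\tau F_\tau'(y)=-\E\bigl[Z_0\ind\{\eps+\tau Z_0\leq y\}\bigr]
&\leq F_\tau(y)^{3/4}\bigl(\E[Z_0^4F(A\tau+\tau|Z_0|)]\bigr)^{1/4}\\
&\leq Cu^{3/4}\tau^{\alpha/4}.
\end{align*}
Integrating over $[t^-,t^+]$ yields $w\geq c\tau(u/\tau^\alpha)^{1/4}$, which is again \eqref{winl}.
\end{proof}

\section{Preliminary results for a Gaussian regressor}

The proof of the first lemma uses the regressors attached to the most extreme errors, as \citet{YN24} do for the Chebyshev estimator.

\begin{lem}\label{l:pilot}
Under the conditions of Proposition \ref{p:up}, with probability at least $1-3e^{-m_n/2}$,
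\[
\|\widetilde\phi_{m_n}-\phi\|_\Gamma\leq C(m_n/n)^{1/\alpha}.
\]
\end{lem}

\begin{proof}
Put $m:=m_n$, $K:=100m$ and $\delta:=(m/n)^{1/\alpha}$. By \eqref{basic}, $\delta$ is small and $2K\leq N$. Lemma~\ref{l:bias} gives $\tau:=\|\phi-\phi_m\|_\Gamma\leq C\delta$. The variables $G_i:=Y_i-\langle\phi_m,X_i\rangle$, $i\in I_1$, have distribution function $F_\tau$. By normality of $X$, they are independent of the standard normal vectors $Z_i:=[\Gamma]_{\underline m}^{-1/2}[X_i]_{\underline m}$.

By \eqref{F}, $NF_\tau(C\delta)\geq4K$ for large $C$. Chernoff's bound shows that the order statistic $G_{(2K)}$ is at most $C\delta$, except with probability $e^{-m}$. Since $\eps\geq0$,
\[
\E e^{(-G_i)_+/\delta}-1\leq\E\bigl[e^{\tau|Z_0|/\delta}F(\tau|Z_0|)\bigr]\leq C\delta^\alpha=Cm/n .
\]
Markov's inequality gives $\sum_i(-G_i)_+\leq Cm\delta$, except with probability $e^{-m}$. In that case $T_m(\phi_m)\geq-C\delta$.

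Arrange the indices of the $2K$ smallest $G_i$ into pairs $(i_l,j_l)$, and put
\[
\zeta:=\inf_{|z|=1}\frac1K\sum_{l=1}^K\max(z^tZ_{i_l},z^tZ_{j_l}).
\]
The selected vectors are still independent and standard normal. The $l$-th maximum equals $2^{-1/2}(z^tA_l+|z^tB_l|)$, with independent standard normal vectors $A_l$ and $B_l$. Uniformly in $z$, the average of the $z^tA_l$ deviates from its mean by at most $\sqrt{m/K}$ in expectation. For the lower deviation of the average of the $|z^tB_l|$, symmetrization and contraction \citep[Chapter 11]{BLM13} give the bound $2\sqrt{m/K}$. Hence
\[
\E\zeta\geq2^{-1/2}\bigl(\sqrt{2/\pi}-0.3\bigr)>0.35 .
\]
The variable $\zeta$ is a $K^{-1/2}$-Lipschitz function of the selected vectors. Gaussian concentration gives $P(\zeta<1/4)\leq e^{-K/200}=e^{-m/2}$.

For $h\in\Hz_m$, choose from each pair the index with the larger value of $\langle h,X_i\rangle$. This shows that
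\[
T_m(\phi_m+h)\leq G_{(2K)}-\zeta\|h\|_\Gamma .
\]
Outside the three exceptional events, $T_m$ therefore attains its maximum, and
\[
\|\widetilde\phi_m-\phi_m\|_\Gamma\leq4\bigl(G_{(2K)}-T_m(\phi_m)\bigr)\leq C\delta .\qedhere
\]
\end{proof}

For the lower bound we split the error law into a regular part and a rare remainder, and we reveal the errors drawn from the remainder. \citet{CS26} use a related splitting to bound the Euclidean risk. Here it is combined with a shift of a nuisance parameter that leaves the revealed observations unchanged.

\begin{lem}\label{l:cmp}
Let Assumption \ref{ass:err}(ii) hold and let $\theta>0$. There is $c_0=c_0(\alpha,L,\theta)\in(0,1]$ with the following property. Suppose $m_n'\geq20$, and put $m:=m_n'-2$ and $x:=x_n'$. Let $h_1,\dots,h_m$ be $\Gamma$-orthonormal, and let $h$ be $\Gamma$-orthogonal to them with
\[
\|h\|_\Gamma^2\leq c_0\Lambda x,\qquad1\leq\Lambda\leq\sqrt{m_n'} .
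\]
Denote by $Q_h$ the law of the sample when $\phi=h+\sum_jb_jh_j$ and $b\sim\mathcal N(0,\theta xI_m)$. Then every event $B$ satisfies
\[
Q_h(B)\leq1/2+e^\Lambda Q_0(B).
\]
\end{lem}

\begin{proof}
Put $u:=m/(40n)$, so that $nx\leq Cu^{2/\alpha-1}$. Put each index into a random set $S$ independently with probability $u$. Draw $\eps_i$ from $f_u$ if $i\notin S$, and from $(f-(1-u)f_u)/u$ if $i\in S$. The errors are then i.i.d.\ with density $f$. The vectors $Z_i:=(\langle h_j,X_i\rangle)_{j\leq m}$ are standard normal and independent of the variables $W_i:=\langle h,X_i\rangle$.

\emph{The shift.} If $|S|\leq m/4$, let $v\in\Rz^m$ be the shortest solution of the equations $Z_i^tv=W_i$, $i\in S$. Otherwise put $v:=0$. By (W),
\[
\E(|v|^2\mid S)=\|h\|_\Gamma^2\,\frac{|S|}{m-|S|-1}\leq\|h\|_\Gamma^2\qquad\text{if }|S|\leq m/4 .
\]
By Markov's inequality, the event $\mathcal A:=\{|S|\leq m/4,\ |v|^2\leq10\|h\|_\Gamma^2\}$ has probability at least $0.8$.

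Let $\Delta_i:=W_i-Z_i^tv$. On $\mathcal A$ it vanishes for $i\in S$. Given $S$ and $(X_l)_{l\in S}$, each $\Delta_i$ with $i\notin S$ is centered normal, and on $\mathcal A$ its variance is at most $11c_0\Lambda x$. Under $Q_h$ the responses are
\[
Y_i=W_i+Z_i^tb+\eps_i=Z_i^t(b+v)+(\eps_i+\Delta_i).
\]

Condition on $\mathcal C:=(S,(X_i)_{i\leq n},(\eps_i)_{i\in S})$. Let $\pi$ be the conditional density of $\zeta:=(b,(\eps_i)_{i\notin S})$, and put $\Delta:=(v,(\Delta_i)_{i\notin S})$. Under $Q_0$ the sample is a function $\Phi(\zeta)$. On $\mathcal A$, the sample under $Q_h$ is $\Phi(\zeta+\Delta)$ with the same $\Phi$. Translation invariance of Lebesgue measure gives
\[
P\bigl(\Phi(\zeta+\Delta)\in B,\ \pi(\zeta)\leq e^\Lambda\pi(\zeta+\Delta)\bigm|\mathcal C\bigr)\leq e^\Lambda P(\Phi(\zeta)\in B\mid\mathcal C).
\]
It thus suffices to show that $P(\mathcal A,\,\mathcal L>\Lambda)\leq0.3$, where
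\[
\mathcal L:=\log\frac{\pi(\zeta)}{\pi(\zeta+\Delta)}=\frac{2b^tv+|v|^2}{2\theta x}-2\sum_{i\notin S}\log(1+\xi_i),\qquad
\xi_i:=\sqrt{\frac{f_u(\eps_i+\Delta_i)}{f_u(\eps_i)}}-1 .
\]

\emph{The likelihood ratio.} If $f_u(y+t)<f_u(y)/4$, then $f_u(y)\leq C|f_u^{1/4}(y+t)-f_u^{1/4}(y)|^4$. Assumption~\ref{ass:err}(ii) with $j=4$ therefore gives
\[
P\Bigl(\mathcal A,\ \min_{i\notin S}\xi_i<-\tfrac12\Bigr)\leq Cn(c_0\Lambda x)^2u^{1-4/\alpha}\leq Cc_0^2\Lambda^2/m\leq Cc_0^2 .
\]
Let $H_i:=\int(\sqrt{f_u(y+\Delta_i)}-\sqrt{f_u(y)})^2dy$ and $H:=\sum_{i\notin S}H_i$. The case $j=2$ gives $\E(H\ind_{\mathcal A})\leq Cc_0\Lambda$. Given $\mathcal C$, the $\xi_i$ are independent, with mean $-H_i/2$ and second moment at most $H_i$.

We have $-\log(1+z)\leq-z+z^2$ for $z\geq-1/2$. Hence, if all $\xi_i\geq-1/2$,
\[
\mathcal L\leq\overline{\mathcal L}:=\frac{2|b^tv|+|v|^2}{2\theta x}+2\Bigl|\sum_{i\notin S}\xi_i\Bigr|+2\sum_{i\notin S}\xi_i^2 .
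\]
Moreover,
\[
\E(\overline{\mathcal L}\mid\mathcal C)\leq\frac{|v|}{\sqrt{\theta x}}+\frac{|v|^2}{2\theta x}+2\sqrt H+3H,
\]
so that $\E(\overline{\mathcal L}\ind_{\mathcal A})\leq C\sqrt{c_0}\,\Lambda$, with $C$ now also depending on $\theta$. Markov's inequality gives $P(\mathcal A,\,\mathcal L>\Lambda)\leq Cc_0^2+C\sqrt{c_0}$. This is at most $0.3$ for small $c_0$.
\end{proof}

\section{Proofs of Propositions \ref{p:up} and \ref{p:low}}

\begin{proof}[Proof of Proposition \ref{p:up}]
\emph{The event.} Let $\cE_1$ be the event of Lemma~\ref{l:pilot}, and put $\tau_m:=\|\widetilde\phi_m-\phi\|_\Gamma$. Let $\cE_2$ be the event that, for all pairs $(m,k)$ used in the construction, the points $t^\pm_{m,k}$ satisfy \eqref{win} with $\tau=\tau_m$ and $u=k/N$. Given the first subsample, the variables $F_{\tau_m}(t^\pm_{m,k})$ are uniform order statistics. Chernoff's bound and a union bound give $P(\cE_2^c)\leq Cn^2e^{-c(\log n)^2}$.

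Let $\cE_4$ be the event that $[\Gamma]_\uM/2\leq[\widehat\Gamma]_\uM\leq2[\Gamma]_\uM$ for $M=\oM$, and hence for all $M\leq\oM$. By (W), $P(\cE_4^c)\leq2e^{-N/200}$. The event $\cE:=\cE_1\cap\cE_2\cap\cE_4$ has the required probability, and the bounds on $\widehat V_M$ hold on it.

\emph{The selected window.} Fix $m_n\leq M\leq\oM$ and work on $\cE_1\cap\cE_2$. Let $(m,k)$ be the selected pair, $\tau:=\tau_m$ and $\bar u:=\max(u,\tau^\alpha)$. We compare it in \eqref{crit} with two other pairs. Both are eligible because $Cm_n\leq N/\log n$ by \eqref{basic}.

The first is $(m_n,k_1)$ with $k_1:=\lceil\max(m_n,N\tau_{m_n}^\alpha)\rceil\leq Cm_n$. By \eqref{winl} and \eqref{winu},
\[
c\,\bar u^{2/\alpha-1}\leq w^2/u\leq C(m_n/n)^{2/\alpha-1}.
\]
Since $\alpha<2$, it follows that $\bar u\leq Cm_n/n$. The second is $(m,k_2)$ with $k_2:=\lceil N\bar u\rceil$, so that $k\leq k_2\leq Cm_n$. It gives
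\[
c\,\bar u^{2/\alpha-1}(\bar u/u)^{1/2}\leq w^2/u\leq C\bar u^{2/\alpha-1},
\]
and hence $\bar u\leq Cu$. In summary,
\begin{equation}\label{sel}
u\leq Cm_n/n,\qquad cu^{1/\alpha}\leq w\leq Cu^{1/\alpha},\qquad\max(\tau,t^+)\leq Cu^{1/\alpha}.
\end{equation}
In particular $|\log w-\alpha^{-1}\log u|\leq C$, while $|\log u|\geq c\log n$ by \eqref{basic}. For $M=\oM$ and $n\geq n_0$ this yields $w\leq\sqrt u$ and $|\widehat\alpha-\alpha|\leq C/\log n$.

\emph{The correction.} Condition on the first two subsamples, with $\cE_1\cap\cE_2$ in force. Put
\begin{gather*}
Z_i:=[\Gamma]_\uM^{-1/2}[X_i]_\uM,\qquad l:=[\Gamma]_\uM^{-1/2}[\ell]_\uM,\qquad v:=[\Gamma]_\uM^{1/2}[\phi_M-\widetilde\phi]_\uM,\\
\bar g:=\frac1N\sum_{i\in I_3}\chi(U_i)Z_i,\qquad A:=\frac{N-M+1}N\,[\Gamma]_\uM^{1/2}[\widehat\Gamma]_\uM^{-1}[\Gamma]_\uM^{1/2}.
\end{gather*}
Since $\widetilde\phi\in\Hz_M$, the element $\phi_M-\widetilde\phi$ is the $\Gamma$-projection of $\phi-\widetilde\phi$ onto $\Hz_M$. Therefore $|v|\leq\tau$. Also $l^tv=\ell(\phi_M-\widetilde\phi)$ and $|l|^2=V_M$.

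Let $\lambda:=F_\tau(t^+)-F_\tau(t^-)\in[0.7u,1.3u]$. For $i\in I_3$, Gaussian integration by parts, conditionally on $\eps_i$, gives
\[
\E[\chi(U_i)Z_i]=\E[\chi'(U_i)]\ \E[\langle\phi-\widetilde\phi,X_i\rangle Z_i]=\lambda v .
\]
By \eqref{est},
\begin{equation}\label{dec}
\widehat\lambda D_M=l^tA(\bar g-\lambda v)+\lambda\,l^t(A-I)v+(\lambda-\widehat\lambda)\,l^tv .
\end{equation}
We bound the three terms in $L^j$ on $\cE_4$, where $\|A\|\leq2$. Recall that $j\leq(\log n)^2\leq Nu$.

For the first term let $z$ be a unit vector. We have $|\chi(U_i)|\leq w\ind\{U_i\leq t^+\}$. Write $U_i=\eps_i+\tau Z_0$, where $Z_0$ is a standard normal function of $X_i$. By \eqref{F} and \eqref{sel},
\[
P(U_i\leq t^+\mid X_i)\leq Cu(1+|Z_0|)^\alpha .
\]
The Cauchy--Schwarz inequality gives $\E|\chi(U_i)z^tZ_i/w|^\nu\leq Cu\,\nu!$ for all integers $\nu\geq2$. The matrix $A$ is independent of the third subsample, so (B) bounds the first term by $Cw\sqrt{jV_Mu/N}$.

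For the second term, on $\cE_4$ we have $|z^t(A-I)z|\leq2|1-1/(z^tAz)|$. By (W), $1/(z^tAz)$ is distributed as a mean of $N-M+1$ independent squared standard normal variables. Fact (B) and polarization bound the second term by $Cu\tau\sqrt{jV_M/N}$.

For the third term, the maximum with $u/2$ can only bring $\widehat\lambda$ closer to $\lambda$. Fact (B) gives the bound $C\tau\sqrt{jV_Mu/N}$.

Divide \eqref{dec} by $\widehat\lambda\geq u/2$ and use \eqref{sel}. We obtain
\[
\|D_M\ind_{\cE_4}\|_{L^j}\leq C\bigl(jV_Mu^{2/\alpha-1}/N\bigr)^{1/2}\leq C(jV_Mx_n)^{1/2}.
\]
Integration over the first two subsamples gives \eqref{mom}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p:low}]
Let $\Gamma\psi_j=\gamma_j\psi_j$, so that $\|\cdot\|_\Gamma=\|\cdot\|_\gamma$. Put $m:=m_n'-2$, $x:=x_n'$, $R:=R_\beta(\Lambda x)$ and $\theta:=2^{-2/\alpha}r/16$. With $c_0$ from Lemma~\ref{l:cmp} and $c_1:=\min(c_0,r/4)$, define
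\[
h:=(c_1/R)^{1/2}\sum_{j\geq1}[\ell]_j\min(\Lambda x/\gamma_j,\,1/\beta_j)\,\psi_j .
\]
Then $\|h\|_\beta^2\leq r/4$, $\|h\|_\Gamma^2\leq c_0\Lambda x$ and $\ell(h)=\sqrt{c_1R}$.

The elements of $\Hz_{m_n'}$ that are annihilated by $\ell$ and are $\Gamma$-orthogonal to $h$ form a space of dimension at least $m$. Choose $\Gamma$-orthonormal $h_1,\dots,h_m$ in this space, and put $\phi_b:=\sum_jb_jh_j$. By \eqref{basic},
\[
\|\phi_b\|_\beta^2\leq\|\phi_b\|_{\beta'}^2\leq|b|^2/\omega'_{m_n'}\leq2^{2/\alpha}|b|^2/(mx).
\]
For $b\sim\mathcal N(0,\theta xI_m)$ we have $|b|^2\leq4\theta mx$, except with probability at most $e^{-m/2}$. In that case the right-hand side is at most $r/4$, so $\phi_b\in\cF_{\beta'}^r$ and $h+\phi_b\in\cF_\beta^r$. At these two slopes the functional takes the values $0$ and $\ell(h)$.

Let $B:=\{\tl\geq\ell(h)/2\}$. Markov's inequality gives
\[
Q_0(B)\leq\frac{4\cR[\tl;\beta']}{c_1R}+e^{-m/2},\qquad Q_h(B^c)\leq\frac{4\cR[\tl;\beta]}{c_1R}+e^{-m/2}.
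\]
By Lemma~\ref{l:cmp}, $Q_h(B^c)+e^\Lambda Q_0(B)\geq1/2$. Since $m\geq18$ and $\Lambda\leq\sqrt{m+2}$, we have $(1+e^\Lambda)e^{-m/2}\leq1/4$. Hence
\[
\cR[\tl;\beta]+e^\Lambda\cR[\tl;\beta']\geq c_1R/16 .\qedhere
\]
\end{proof}

\end{document}
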